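# The Least Horizontal Margin of a Continuous Evading Maneuver for a Fixed-Wing UAV with a Dominant Pitch Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how close to an obstacle a fixed-wing UAV can be certified safe by one continuous evading maneuver. We use the six-state model of Oh, Lee, and Kim, with gravity, a positive minimum speed, and box constraints on speed, flight path angle, and inputs. We first derive an explicit length $D$ that does not depend on the obstacle. For every continuous maneuver, each vertical line at horizontal distance less than $D$ from the obstacle contains the starting point of a colliding trajectory. The same bound limits any finite family of continuously differentiable barrier functions that is jointly feasible near its safe set. We then show that the bound is sharp if one pitch direction has at least as much authority and angular room as the other. In that case, a smooth maneuver that brakes, turns, and pitches without looking at the obstacle comes arbitrarily close to $D$, for all obstacles and initial speeds at once. In contrast, with symmetric flight path angle bounds, the smoothed greedy maneuver has infinite margin around a sphere at every gain. Only horizontal distance is optimized.

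## I. Introduction

A common way to guarantee safety under input constraints is to fix a *nominal evading maneuver* and certify the states from which it avoids collision [2], [3]. Oh, Lee, and Kim [1] extended this method to systems with box constraints on velocity-level states, such as the speed and flight path angle of a fixed-wing unmanned aerial vehicle (UAV). Their maneuver respects these constraints and is continuously differentiable. The states it certifies form their *ultimate invariant set*. They designed the maneuver to imitate a greedy law, and suggested that this may make the set less conservative [1, Remark 2].

This raises the question of which continuous maneuver is the least conservative. We measure conservatism by the zone that must be drawn around an obstacle on a map so that every state outside the zone is certified.

Existing constructions give sufficient conditions. Barrier functions for fixed-wing aircraft were developed in [3], [5], and a sensing range sufficient for a constant-turn maneuver was found in [4]. In [6], the maneuver is synthesized to enlarge the certified set. Switching between maneuvers was used in [7], [8]. In particular, for a planar constant-speed vehicle and a half-plane, the left and right turns together certify the maximal controlled invariant set [7].

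Known obstructions, on the other hand, are qualitative. Lamport [9] observed that a continuous mechanism cannot always make a discrete decision in bounded time. Topological necessary conditions for bounded safe sets with nonzero Euler characteristic were proved in [10], [11]. None of these works identifies the best continuous maneuver for the model of [1]. In this model the turning radius is not fixed: it shrinks when the UAV brakes, and also when it climbs or dives.

Our main contribution is an explicit lower bound $D$ on the horizontal margin of every continuous maneuver, for obstacles of arbitrary shape (Theorem 2). When one pitch direction is dominant, we construct smooth maneuvers that approach this bound (Theorem 3). They use neither the position of the UAV nor any information about the obstacle. Hence, in this case, knowing where the obstacle is does not reduce the margin of a continuous maneuver. Finally, we apply the results to the spherical obstacle of [1].

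## II. Preliminaries

### A. Notations

We write $\mathbf n(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf n^\perp(\theta)=(-\sin\theta,\cos\theta)$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

### B. Evading Maneuvers and Set Invariance

Consider a control system with state constraint set $\mathcal X$, input set $\mathcal U$, and an obstacle $\mathcal O$ in position space. A trajectory is *admissible* if it stays in $\mathcal X$ and is generated by a measurable input with values in $\mathcal U$.

**Definition 1.** A *continuous maneuver* assigns to each $\mathbf x_0\in\mathcal X$ an admissible trajectory $\mathbf x(t;\mathbf x_0)$, $t\ge0$, that starts at $\mathbf x_0$ and is jointly continuous in $(t,\mathbf x_0)$. Its *certified set* $\mathcal S_u$ consists of those $\mathbf x_0$ whose trajectory never meets $\mathcal O$.

Every locally Lipschitz feedback with admissible trajectories defines a continuous maneuver. For the feedback of [1], $\mathcal S_u$ is the ultimate invariant set. Definition 1 also covers time-varying and dynamic controllers whose trajectories depend continuously on the initial state.

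For a continuously differentiable function $H$, the *zeroing control barrier function (ZCBF) inequality* is $\dot H(\mathbf x,\mathbf u)\le\alpha(-H(\mathbf x))$, where $\alpha$ is strictly increasing and $\alpha(0)=0$ [12].

### C. Zeros of Continuous Maps

**Theorem 1 (Poincaré–Miranda [13]).** Let $f:\prod_{i=1}^N[l_i,r_i]\to\mathbb R^N$ be continuous, with $l_i<r_i$. Suppose that for each $i$, $f_i\le0$ on the face $x_i=l_i$ and $f_i\ge0$ on the face $x_i=r_i$. Then $f$ has a zero.

**Lemma 1.** On any face, the condition on $f_i$ in Theorem 1 may be replaced by the corresponding strict inequality at those points of the face where $f_1=\dots=f_{i-1}=0$.

*proof.* Replace each $f_i$ by $f_i+K\left(x_i-\frac{l_i+r_i}{2}\right)\sum_{j<i}|f_j|$. By induction on $i$, the common zeros are unchanged. By compactness of the faces, the new map satisfies the hypotheses of Theorem 1 for large $K$. ∎

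## III. Problem Formulation

### A. Dynamical Model

The state consists of the ground position $\mathbf p\in\mathbb R^2$, altitude $P_z\in\mathbb R$, speed $V$, flight path angle $\gamma$, and heading $\psi$. As in [1],

$$
\dot{\mathbf p}=V\cos\gamma\,\mathbf n(\psi),\quad
\dot P_z=V\sin\gamma,\quad
\dot V=u_V,\quad
\dot\gamma=\frac{u_\gamma-g\cos\gamma}{V},\quad
\dot\psi=\frac{u_\psi}{V\cos\gamma},
\tag{1}
$$

with $g\ge0$. Along trajectories, $\psi$ is treated as a continuous real-valued function.

### B. Constraints

The obstacle is any nonempty set $\mathcal O\subset\mathbb R^3$. We denote by $d(\mathbf p)$ the distance from $\mathbf p$ to the ground projection of $\mathcal O$.

The set $\mathcal X$ is defined by $V\in[V^{min},V^{max}]$ and $\gamma\in[\gamma^{min},\gamma^{max}]$. The set $\mathcal U$ is the box $u_i\in[u_i^{min},u_i^{max}]$, $i\in\{V,\gamma,\psi\}$. The following assumption is in force throughout. Its input conditions are the control authority conditions of [1].

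**Assumption 1.** We have $V^{min}>0$ and $-\frac\pi2<\gamma^{min}\le0\le\gamma^{max}<\frac\pi2$. The trim input $(0,g\cos\gamma,0)$ lies in the interior of $\mathcal U$ for all allowed $\gamma$.

Define the braking, turning, and pitching authorities and the largest allowed angle by

$$
\begin{gathered}
a=-u_V^{min},\qquad b=\max\{u_\psi^{max},-u_\psi^{min}\},\\
q(\gamma)=\max\{u_\gamma^{max}-g\cos\gamma,\ g\cos\gamma-u_\gamma^{min}\},\qquad
\bar\gamma=\max\{\gamma^{max},-\gamma^{min}\}.
\end{gathered}
\tag{2}
$$

The next assumption is needed only for sharpness.

**Assumption 2 (dominant pitch direction).** One of the following holds:

- (a) $u_\gamma^{min}+u_\gamma^{max}\ge2g$ and $\gamma^{max}=\bar\gamma$;
- (b) $u_\gamma^{min}+u_\gamma^{max}\le2g\cos\bar\gamma$ and $\gamma^{min}=-\bar\gamma$.

In case (a), pulling up is at least as fast as pushing over and has at least as much room. Case (b) is the reverse. For symmetric angle bounds, the assumption excludes only the window $2g\cos\bar\gamma<u_\gamma^{min}+u_\gamma^{max}<2g$.

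### C. Horizontal Margin

Fix $V_e\in[V^{min},V^{max}]$ and $0\le\gamma_e\le\min\{\gamma^{max},-\gamma^{min}\}$. The *envelope* is the set of states in $\mathcal X$ with $V\le V_e$ and $|\gamma|\le\gamma_e$. These are the states we wish to certify, and maneuvers may leave them. For symmetric angle bounds, the envelope can be all of $\mathcal X$.

**Definition 2.** The *keep-out zone* $\mathcal K(\mathcal S)$ of $\mathcal S\subset\mathcal X$ is the set of ground positions of the envelope states that are not in $\mathcal S$. The *horizontal margin* of $\mathcal S$ is $\sup\{d(\mathbf p):\mathbf p\in\mathcal K(\mathcal S)\}$.

**Problem 1.** Determine how small $\mathcal K(\mathcal S_u)$ can be for a continuous maneuver. Then, design a smooth feedback that approaches this limit.

## IV. Nominal Evading Maneuver Design

In this section, we first define the length $D$ and show that it is determined by arcs of at most half a turn. We then prove the lower bound and construct a matching maneuver.

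### A. Issues in Continuous Maneuver Design

The ground track of (1) has radius of curvature at least $V^2\cos^2\gamma/b$. A maneuver that tries to turn away quickly faces two issues.

**I1.** It must choose between turning left and turning right.

**I2.** To tighten the turn, it must choose between climbing and diving.

By continuity, some trajectory is undecided in both channels, at two instants that we can prescribe separately. This is a two-channel form of Lamport's argument [9]. Its cost is easiest to compute in the clock $\sigma(t)=\int_0^t b/V\,dt$. With a prime denoting $d/d\sigma$, (1) becomes

$$
\mathbf p'=\frac{V^2}{b}\cos\gamma\,\mathbf n(\psi),\quad
P_z'=\frac{V^2}{b}\sin\gamma,\quad
V'=\frac{Vu_V}{b},\quad
\gamma'=\frac{u_\gamma-g\cos\gamma}{b},\quad
\psi'=\frac{u_\psi}{b\cos\gamma}.
\tag{3}
$$

Since $V$ is bounded above and away from zero, a continuous maneuver remains jointly continuous in this clock.

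Let $G(\gamma)=\int_0^\gamma b/q(\beta)\,d\beta$, which is odd and increasing on $[-\bar\gamma,\bar\gamma]$. Every admissible trajectory satisfies

$$
V'\ge-\frac abV,\qquad \left|\frac{d}{d\sigma}G(\gamma)\right|\le1,\qquad |\psi'|\le\sec\gamma.
\tag{4}
$$

### B. Reference Path

The reference path uses all three bounds in (4) in full. Let $\Gamma:\mathbb R\to[-\bar\gamma,\bar\gamma]$ be the inverse of $G$, extended by the constants $\pm\bar\gamma$. Define

$$
\Psi(s)=\int_0^s\sec\Gamma(\beta)\,d\beta,\qquad
W(\sigma)=\frac1b\max\{V^{min},V_ee^{-a\sigma/b}\}^2,
$$

$$
\mathbf Z(s_0,s_1)=\int_{s_0}^{s_1}W(s-s_0)\cos\Gamma(s)\,\mathbf n(\Psi(s))\,ds.
\tag{5}
$$

Thus $\mathbf Z$ is the ground displacement of a path that starts with speed $V_e$ and flight path angle $\Gamma(s_0)$. We set

$$
D=D(V_e,\gamma_e)=\sup\{\|\mathbf Z(s_0,s_1)\|:\ -G(\gamma_e)\le s_0\le s_1\}.
\tag{6}
$$

The *advance* of a triple $(s_0,s_1,\phi)$ is $\langle\mathbf Z(s_0,s_1),\mathbf n(\phi)\rangle$. We call the triple an *approach* if $|\Psi(s)-\phi|\le\pi/2$ on $[s_0,s_1]$.

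The turning radius of the reference path can decrease and then increase again, so the path may gain ground over several loops. The next lemma shows that a single approach always gains as much. Its proof uses the nesting of osculating circles from the Tait–Kneser theorem [14].

**Lemma 2.** For every triple $(s_0,s_1,\phi)$ with $s_0\le s_1$, there is an approach $(\tilde s_0,\tilde s_1,\tilde\phi)$ with $\tilde s_0\ge s_0$ and at least the same advance.

*proof.* Use the heading $\xi=\Psi(s)$ as a parameter, and put $\xi_0=\Psi(s_0)$ and $\varrho(\xi)=\cos^2\Gamma(s)$. The function $\varrho$ is positive, Lipschitz, even, and nonincreasing in $|\xi|$. Define the *level*

$$
z(\xi)=\int_{\xi_0}^{\xi}\varrho(\beta)\cos(\beta-\phi)\,d\beta .
$$

Then $dz/ds=\sqrt\varrho\cos(\xi-\phi)$, and the advance equals $\int W(s-s_0)\,dz$.

*Step 1: reduction to passage times.* Let $\bar z$ be the running maximum of $z$ over $[s_0,s_1]$, and let $X$ be its final value. For $x\in[0,X]$, let $\tau(x)$ be the value of $s-s_0$ when $z$ first reaches $x$. Since $W$ is positive and nonincreasing, integration by parts gives $\int W\,d(\bar z-z)\ge0$. Hence the advance is at most

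$$
\int_0^XW(\tau(x))\,dx,
$$

with equality for an approach. It therefore suffices to find an approach with $\tilde s_0\ge s_0$ whose level rises from $0$ to $X$ with passage times $\tilde\tau\le\tau$. The case $X=0$ is trivial, so let $X>0$.

*Step 2: the last rise.* Let $\xi_*$ be the first heading at which $z=X$. Add a multiple of $2\pi$ to $\phi$ so that $\xi_*\in(\xi_b,\xi_b+\pi]$, where $\xi_b=\phi-\pi/2$. Put $\xi_t=\xi_b-\pi$. The level decreases on $[\xi_t,\xi_b]$ and increases on $[\xi_b,\xi_*]$.

If $\xi_0\ge\xi_t$, the part of the path from the last zero of $z$ to $\xi_*$ is the required approach. Assume from now on that $\xi_0<\xi_t$.

Then $\xi_b<0$. Otherwise $\varrho(\xi_b+\beta)\le\varrho(\xi_b-\beta)$ for $\beta\in[0,\pi]$. This gives $z(\xi_b+\beta)\le z(\xi_b-\beta)$, so the level $X$ would be reached before $\xi_*$.

*Step 3: nested intervals.* Define

$$
z^+=z+\varrho\,(1-\sin(\xi-\phi)),\qquad z^-=z-\varrho\,(1+\sin(\xi-\phi)).
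$$

Differentiation gives $dz^\pm=\pm(1\mp\sin(\xi-\phi))\,d\varrho$. Thus the interval $[z^-,z^+]$ expands for $\xi\le0$ and contracts for $\xi\ge0$. Since $z^+=z$ at $\xi_t$ and $z^-=z$ at $\xi_b$,

$$
z(\xi_b)\le z^-\le z\le z^+\le z(\xi_t)<X\quad\text{on }[\xi_0,\xi_t].
\tag{7}
$$

Moreover, for either choice $y=z^+-z$ or $y=z-z^-$,

$$
(dz/ds)^2=2y-y^2/\varrho .
\tag{8}
$$

*Step 4: the new approach.* Put $\tilde\phi=\min\{\phi,0\}$ and $J=[\tilde\phi-\frac\pi2,\tilde\phi+\frac\pi2]$. On $J$, define

$$
\tilde z(\xi)=z(\xi_b)+\int_{\tilde\phi-\pi/2}^{\xi}\varrho(\beta)\cos(\beta-\tilde\phi)\,d\beta ,
$$

and define $\tilde z^\pm$ as in Step 3, with $\tilde\phi$ in place of $\phi$.

We claim that $\tilde z$ reaches each level in $[z(\xi_b),X]$ at a heading no larger than the one at which $z$ reaches it on $[\xi_b,\xi_*]$. If $\phi\le0$, the two functions coincide. Otherwise $0<\phi<\pi/2$. Let $c(\beta)=\cos\beta$ for $|\beta|\le\pi/2$ and $c(\beta)=0$ elsewhere. The function $c(\beta)-c(\beta-\phi)$ is antisymmetric about $\phi/2$ and nonnegative to the left of $\phi/2$. Also, $\varrho(\phi/2-\beta)\ge\varrho(\phi/2+\beta)$ for $\beta\ge0$. Therefore

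$$
\int_{-\infty}^{\xi}\varrho(\beta)\,[c(\beta)-c(\beta-\phi)]\,d\beta\ge0\quad\text{for all }\xi,
$$

which proves the claim.

Take as the approach the part of $J$ on which $0\le\tilde z\le X$. Since $\xi_t<-\pi$, we have $J\subset[\xi_t,-\xi_t]$. In particular, this approach starts after $\xi_0$. By (7), each level $x>z(\xi_t)$ is first reached by $z$ on $[\xi_b,\xi_*]$. The claim then gives $\tilde\tau(x)\le\tau(x)$ for these levels.

*Step 5: the remaining levels.* Take $\xi\in[\xi_0,\xi_t]$ and $\tilde\xi\in J$ with $z(\xi)=\tilde z(\tilde\xi)$. Write $\varrho$ and $\tilde\varrho$ for the values of $\varrho$ at these headings. Then $\varrho\le\tilde\varrho$, because $J\subset[\xi_t,-\xi_t]$.

Suppose first that $\tilde\xi\le\tilde\phi$. Since $\tilde\phi\le0$, Step 3 gives $\tilde z^-(\tilde\xi)\le z(\xi_b)\le z^-(\xi)$. In this case, put $y=z-z^-$ and $\tilde y=\tilde z-\tilde z^-$.

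Suppose next that $\tilde\xi>\tilde\phi$. Then $\tilde z^+(\tilde\xi)\ge z(\xi_t)\ge z^+(\xi)$, for one of two reasons:

- If $\tilde\xi\ge0$, then $\tilde z^+$ is nonincreasing from $\tilde\xi$ to the end of $J$, where it is at least $X$.
- If $\tilde\xi<0$, then $\tilde\phi=\phi$, and $\tilde z^+$ coincides with $z^+$, which is nondecreasing on $[\xi_t,\tilde\xi]$.

In this case, put $y=z^+-z$ and $\tilde y=\tilde z^+-\tilde z$.

In both cases $0\le y\le\tilde y\le\tilde\varrho$, so

$$
2y-y^2/\varrho\ \le\ 2y-y^2/\tilde\varrho\ \le\ 2\tilde y-\tilde y^2/\tilde\varrho .
$$

By (8), $|dz/ds|\le d\tilde z/ds$ at equal levels. Hence $\tilde\tau(x)\le\tau(x)$ for $0\le x\le z(\xi_t)$ as well. ∎

By Lemma 2, $D$ is the supremum of the advances of approaches with $s_0\ge-G(\gamma_e)$. Along an approach the integrand of the advance is nonnegative. It follows that $D$ is nondecreasing in $V_e$ and that $0<D\le2V_e^2/b$.

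### C. Lower Bound on the Keep-Out Zone

Fix an approach $(s_0,s_1,\phi)$ and put $T=s_1-s_0$. We attach one instant to each of the issues I1 and I2. Let $\sigma_\psi\in[0,T]$ minimize $|\Psi(s_0+\sigma)-\phi|$, and let $\sigma_\gamma=\max\{0,-s_0\}$. The next lemma projects a trajectory onto one of its tangents, as in the usual proof of Schur's comparison theorem [15].

**Lemma 3.** If an admissible trajectory satisfies $V(0)=V_e$ and $\gamma(\sigma_\gamma)=0$, then for all $\sigma\in[0,T]$,

$$
\langle\mathbf p'(\sigma),\mathbf n(\psi(\sigma_\psi))\rangle\ \ge\ W(\sigma)\cos\Gamma(s_0+\sigma)\cos(\Psi(s_0+\sigma)-\phi).
\tag{9}
$$

*proof.* The first bound in (4), together with $V\ge V^{min}$, gives $V^2/b\ge W$. The second, together with $|\gamma|\le\bar\gamma$, gives

$$
|\gamma(\sigma)|\le\Gamma(|\sigma-\sigma_\gamma|)\le|\Gamma(s_0+\sigma)|.
$$

The third bound and the choice of $\sigma_\psi$ then give

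$$
|\psi(\sigma)-\psi(\sigma_\psi)|\le|\Psi(s_0+\sigma)-\Psi(s_0+\sigma_\psi)|\le|\Psi(s_0+\sigma)-\phi|\le\frac\pi2 .
$$

Substituting these estimates into (3) proves (9). ∎

**Theorem 2.** Let $\mathbf o=(\mathbf o_h,o_z)\in\mathbb R^2\times\mathbb R$ and let $\|\mathbf p_0-\mathbf o_h\|<D$. Every continuous maneuver has a trajectory that starts in the envelope at ground position $\mathbf p_0$ and passes through $\mathbf o$. Its initial altitude and arrival time lie in bounded intervals that do not depend on the maneuver. Consequently,

$$
\mathcal K(\mathcal S_u)\supset\{\mathbf p:\ d(\mathbf p)<D\}.
\tag{10}
$$

*proof.* Choose ground coordinates with $\mathbf p_0=\mathbf 0$ and $\mathbf o_h=(\ell,0)$. If $\ell=0$, start at $\mathbf o$. Otherwise $0<\ell<D$, and Lemma 2 provides an approach with $s_0\ge-G(\gamma_e)$ and advance greater than $\ell$.

Fix $V(0)=V_e$ and let $M$ be large. We apply Lemma 1 to the following variables and functions, evaluated along the trajectories of the maneuver.

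| $i$ | Variable | Range | Function $f_i$ |
|---|---|---|---|
| 1 | $\gamma(0)$ | $[-\gamma_e,\gamma_e]$ | $\gamma(\sigma_\gamma)$ |
| 2 | $\psi(0)$ | $[-M,M]$ | $\psi(\sigma_\psi)-\theta$ |
| 3 | $P_z(0)$ | $[o_z-M,o_z+M]$ | $P_z(\sigma)-o_z$ |
| 4 | $\sigma$ | $[0,T]$ | $\langle\mathbf p(\sigma)-\mathbf o_h,\mathbf n(\theta)\rangle$ |
| 5 | $\theta$ | $[-\pi/2,\pi/2]$ | $\langle\mathbf p(\sigma)-\mathbf o_h,\mathbf n^\perp(\theta)\rangle$ |

All five functions are continuous. If $\gamma_e=0$, then $\sigma_\gamma=0$ and $f_1\equiv0$, and we omit the first row.

Since $\sigma_\gamma\le G(\gamma_e)$, the second bound in (4) shows that $f_1$ has the required signs. The derivatives $\psi'$ and $P_z'$ are bounded independently of the maneuver. Hence $f_2$ and $f_3$ have the required signs for an $M$ that does not depend on the maneuver.

At $\sigma=0$ we have $f_4=-\ell\cos\theta\le0$. Where $f_1=f_2=0$, Lemma 3 applies with $\psi(\sigma_\psi)=\theta$. The right side of (9) is positive on $(0,T)$, and its integral exceeds $\ell$. At such points, $f_4$ is therefore strictly increasing in $\sigma$ and positive at $\sigma=T$.

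Finally, suppose that $\theta=\pm\pi/2$ and $f_1=\dots=f_4=0$. Then $f_4$ also vanishes at $\sigma=0$, so strict monotonicity forces $\sigma=0$. This gives $f_5=\ell\sin\theta=\pm\ell$, as required.

Lemma 1 now yields a common zero, and $f_3=f_4=f_5=0$ says that the trajectory passes through $\mathbf o$. The arrival time is at most $V^{max}T/b$. Letting $\mathbf o$ range over $\mathcal O$ proves (10). ∎

The bound also holds for barrier functions that are not built from a maneuver.

**Corollary 1.** Let $H_1,\dots,H_N$ be continuously differentiable, and suppose that $\mathcal S=\{\mathbf x\in\mathcal X:\max_jH_j(\mathbf x)\le0\}$ contains no state with position in $\mathcal O$. Suppose that at every state in a neighborhood of $\mathcal S$ in $\mathcal X$, some input in $\mathcal U$ satisfies all $N$ ZCBF inequalities and does not point out of $\mathcal X$. Then $\mathcal K(\mathcal S)\supset\{\mathbf p:d(\mathbf p)<D\}$.

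*proof.* We use a standard partition of unity argument, as in [11, Proposition 1]. Fix $\mathbf o\in\mathcal O$ and $\mathbf p_0$ as in Theorem 2. Up to its arrival time, the trajectory found there lies in a compact set $C$ that does not depend on the maneuver.

Put $H=\max_jH_j$. By compactness, there is $\delta>0$ such that $C_\delta=C\cap\{H\le\delta\}$ lies in the given neighborhood and contains no state with position $\mathbf o$.

For each $\mathbf x\in C_\delta$, choose an input $\mathbf u_{\mathbf x}$ as in the hypothesis. If $H_j(\mathbf x)>0$, then $\dot H_j(\mathbf x,\mathbf u_{\mathbf x})<0$. So on a small neighborhood of $\mathbf x$, each $j$ satisfies either $H_j<\delta$ or $\dot H_j(\cdot,\mathbf u_{\mathbf x})<0$. Shrink this neighborhood so that it meets only those faces of $\mathcal X$ that contain $\mathbf x$. On each face, the condition of not pointing outward depends only on the input, so $\mathbf u_{\mathbf x}$ satisfies it throughout the neighborhood.

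On the complement of $C_\delta$, use the trim input. Since (1) is affine in the input and $\mathcal U$ is convex, a partition of unity combines these inputs into a smooth feedback that keeps $\mathcal X$ invariant. Under this feedback, $\dot H_j<0$ at every point of $C_\delta$ where $H_j=\delta$.

A trajectory that starts in $\mathcal S$ thus keeps $H<\delta$ while it remains in $C$, and cannot reach $\mathbf o$ during that time. The trajectory given by Theorem 2 must therefore start outside $\mathcal S$. ∎

### D. Obstacle-Blind Evading Maneuver

Under Assumption 2, let $\varsigma=1$ in case (a) and $\varsigma=-1$ in case (b). For a gain $k>0$, define

$$
\begin{aligned}
u_V^*&=-a\tanh\big(k(V-V^{min})\big),\\
u_\gamma^*&=g\cos\gamma+\varsigma\,q(\gamma)\tanh\big(k(\bar\gamma-\varsigma\gamma)\big),\\
u_\psi^*&=\text{an endpoint of }[u_\psi^{min},u_\psi^{max}]\text{ with modulus }b.
\end{aligned}
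\tag{11}
$$

**Theorem 3.** Let Assumption 2 hold. The feedback (11) is smooth on $\mathcal X$, takes values in $\mathcal U$, and renders $\mathcal X$ forward invariant. For every $\epsilon>0$ there is $k_0$ such that, for all $k\ge k_0$, all obstacles, and all envelopes,

$$
\{\mathbf p:d(\mathbf p)<D\}\ \subset\ \mathcal K(\mathcal S_u)\ \subset\ \{\mathbf p:d(\mathbf p)\le D+\epsilon\}.
\tag{12}
$$

In particular, for every bounded obstacle, the infimum of the horizontal margin over continuous maneuvers equals $D$.

*proof.* By Assumption 2, the maximum defining $q$ is attained in the direction $\varsigma$ for all $|\gamma|\le\bar\gamma$. Hence (11) is smooth and takes values in $\mathcal U$. The speed decreases toward $V^{min}$ and $\varsigma\gamma$ increases toward $\bar\gamma$, without crossing these limits. So $\mathcal X$ is forward invariant, and the first inclusion follows from Theorem 2.

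For the second inclusion, it suffices to show that every trajectory starting in the envelope satisfies $\|\mathbf p(t)-\mathbf p(0)\|\le D+\epsilon$. After reflecting the altitude and one ground coordinate if necessary, we may assume $\varsigma=1$ and $u_\psi^*=b$. Then

$$
(\ln V)'=-\frac ab\tanh\big(k(V-V^{min})\big),\qquad
\frac{d}{d\sigma}G(\gamma)=\tanh\big(k(\bar\gamma-\gamma)\big),\qquad
\psi'=\sec\gamma .
$$

The first two equations are decoupled. In each, the hyperbolic tangent lies in $[\tanh\sqrt k,1]$ until the state is within $k^{-1/2}$ of its limit, and the state stays that close afterwards. Thus, as $k\to\infty$,

$$
V(\sigma)\to\max\{V^{min},V(0)e^{-a\sigma/b}\},\qquad
\gamma(\sigma)\to\Gamma(s_0+\sigma),\qquad s_0=G(\gamma(0)).
$$

The convergence is uniform on bounded intervals of $\sigma$ and uniform over initial states. By integration, the same holds for $\psi$ and $\mathbf p$.

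The limiting displacement is a rotation of $\mathbf Z(s_0,s_0+\sigma)$, with $V(0)$ in place of $V_e$. For an initial state in the envelope, its norm is at most $D(V(0),\gamma_e)\le D$.

It remains to control large times. Fix $\bar\sigma$ such that every limiting path has $V=V^{min}$ and $\gamma=\bar\gamma$ for $\sigma\ge\bar\sigma$. From then on, its ground track runs around a fixed circle, which lies within distance $D$ of $\mathbf p(0)$.

For finite $k$, put $r=V^2\cos^2\gamma/b$ and $\mathbf c=\mathbf p+r\,\mathbf n^\perp(\psi)$. Then $\mathbf c'=r'\,\mathbf n^\perp(\psi)$. After $\bar\sigma$, both $V$ and $\gamma$ are monotone and within $o(1)$ of their limits. Hence the total variation of $r$, and therefore of $\mathbf c$, is $o(1)$. The ground track thus stays within $o(1)$ of the limiting circle for all $\sigma\ge\bar\sigma$, uniformly over initial states. ∎

**Remark 1.** On $\mathcal X$, the maneuver (11) meets the three design requirements of [1]: differentiability, input constraints, and state box constraints. Since it does not depend on $\mathcal O$, any number of obstacles can share it, as in [3], with no increase in margin.

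**Remark 2.** Theorem 2 does not use Assumption 2, but we have not determined the exact margin when that assumption fails. For symmetric angle bounds, the proof of Theorem 3 still gives an upper bound, namely (6) with $q$ replaced by $u_\gamma^{max}-g\cos\gamma$.

**Remark 3.** The optimality concerns horizontal distance in the worst case. It says nothing about the volume or the vertical extent of the uncertified set. In particular, (11) keeps climbing or descending when $\bar\gamma>0$.

## V. Application to a Spherical Obstacle

### A. Comparison with the Greedy Maneuver

Let $\mathcal O$ be the open ball of radius $R$ centered at $\mathbf P_{obs}$, as in [1]. Write $\mathbf P=(\mathbf p,P_z)$, $h=R^2-\|\mathbf P-\mathbf P_{obs}\|^2$, and $\gamma^s=(\gamma^{min}+\gamma^{max})/2$.

The maneuver of [1] is continuously differentiable and keeps $V\ge V^{min}$. Its formulas have two further properties, for every choice of gains:

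- $\dot\psi=0$ wherever $\partial\dot h/\partial\psi=0$.
- $\dot\gamma=0$ wherever $\partial\dot h/\partial\gamma=0$ and $\gamma=\gamma^s$.

**Proposition 1.** If $|\gamma^s|\le\gamma_e$, in particular if the angle bounds are symmetric, the keep-out zone of the maneuver of [1] is the whole plane.

*proof.* Over any ground position, choose $\gamma=\gamma^s$, and choose the altitude and heading so that the UAV is at $\mathbf P_{obs}$ or its velocity points at $\mathbf P_{obs}$. We have $\dot h=-2\langle\mathbf P-\mathbf P_{obs},\dot{\mathbf P}\rangle$. The derivatives of $\dot{\mathbf P}$ with respect to $\gamma$ and $\psi$ are orthogonal to $\dot{\mathbf P}$. Hence $\partial\dot h/\partial\gamma=\partial\dot h/\partial\psi=0$ along the straight line to $\mathbf P_{obs}$. By uniqueness of solutions, the UAV follows this line. It reaches the obstacle because $V\ge V^{min}>0$. ∎

Thus the smoothed greedy maneuver has infinite horizontal margin, whereas (11) has margin at most $D+\epsilon$ under Assumption 2.

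For small obstacles, almost all of $D$ is due to continuity. Suppose that $u_\psi^{min}=-u_\psi^{max}$, and let the UAV hold $V$ and $\gamma$ while turning toward the side away from the obstacle. Its turning radius is $r\le V_e^2/b$. If it starts at distance $\lambda$ from the vertical axis of the ball, its turning center is at distance at least $\sqrt{\lambda^2+r^2}$ from that axis. The turn is therefore safe when $\lambda^2\ge R^2+2Rr$. So the maximal controlled invariant set has horizontal margin at most

$$
\sqrt{R^2+2RV_e^2/b}-R .
$$

This tends to zero with $R$, while $D$ does not depend on $R$.

### B. Evaluation of the Margin

Since $\Psi'\ge1$, every approach has $T\le\pi$. The proof of Lemma 3 also applies to the reference path started at $s=0$. It shows that an approach with $s_0>0$ has advance at most $\|\mathbf Z(0,T)\|$. Hence (6) reduces to a maximum over a rectangle:

$$
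D=\max\{\|\mathbf Z(s_0,s_0+T)\|:\ -G(\gamma_e)\le s_0\le0,\ 0\le T\le\pi\}.
\tag{13}
$$

Two cases show the roles of braking and pitching.

*Braking.* If $\bar\gamma=0$ and $V^{min}\le V_ee^{-\pi a/b}$, the relevant arc is a logarithmic spiral, and

$$
D=\frac{V_e^2}{\sqrt{4a^2+b^2}}\ \max_{0\le T\le\pi}\sqrt{1-2e^{-2aT/b}\cos T+e^{-4aT/b}} .
$$

For $a=b/4$ this is about $1.11\,V_e^2/b$, compared with the diameter $2V_e^2/b$ of a constant-speed turn.

*Pitching.* Consider the idealized case $V_e=V^{min}$, $g=0$, and $u_\gamma\in[-b,b]$, with symmetric angle bounds satisfying $\cos\bar\gamma\le\operatorname{sech}\pi$. Then $\varrho(\xi)=\operatorname{sech}^2\xi$ for $|\xi|\le\pi$, so

$$
D(V_e,0)\le\frac{V_e^2}{b}\int_0^\pi\operatorname{sech}^2\xi\,d\xi<\frac{V_e^2}{b},
\qquad
D(V_e,\bar\gamma)\ge\frac{V_e^2}{b}\int_{-\pi/2}^{\pi/2}\operatorname{sech}^2\xi\,\cos\xi\,d\xi\approx1.43\,\frac{V_e^2}{b}.
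$$

Level flight has the largest turning radius, yet it is not the worst initial condition. The worst trajectory passes through level flight partway through its turn. This is the cost of issue I2.

## VI. Conclusion

We studied the ultimate invariant set of a fixed-wing UAV under speed, flight path angle, and input constraints. For every obstacle, the keep-out zone of every continuous maneuver contains all ground positions at distance less than an explicit length $D$. The same holds for finite families of continuously differentiable ZCBFs that are jointly feasible near their safe set. When one pitch direction is dominant, a smooth maneuver that ignores the obstacle approaches this bound for all obstacles and envelopes at once. The exact margin without a dominant pitch direction, and the best margin measured in three-dimensional distance, remain open.
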